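\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\fracp}{frac}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Fast approximation and learning of traceable sets by ReLU neural networks using lookup tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

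\begin{abstract}
We give a short, self-contained proof of the theorem of Kinn and Petersen on ReLU approximation of traceable sets, a class of decision regions modelled on cells in o-minimal structures. For such sets in dimension $n$ with $C^m$ boundary functions, the theorem provides $L^p$ accuracy $\eps$ with $\mathcal{O}(\eps^{-p(n-1)/m})$ polynomially bounded weights and fixed depth. We write all numbers in a base so large that boundedly many digits suffice. The entire network then consists of boundedly many lookups in tables of one size. No approximate squaring, approximate multiplication or cutoff networks are needed, and the only approximation result we use is Taylor's theorem. The resulting depth $2\lceil m/(n-1)\rceil+8$ is smaller than the original bound for all values of the parameters. We then derive the accompanying learning rate for hinge loss minimization directly, with a logarithm in place of the small polynomial loss.
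\end{abstract}

\section{Introduction}\label{sec:intro}

Binary classification is one of the basic tasks for which deep neural networks are used. In the absence of noise, such a task is described by a set $\Omega\subseteq[-1/2,1/2]^n$, and a network has to reproduce the characteristic function $\chi_\Omega$. How many weights and how many samples this requires depends on the geometry of $\Omega$.

Kinn and Petersen \cite{KP} proposed a geometric model that comes from cell decomposition in o-minimal structures \cite{vdD}. Their \emph{traceable sets} are built one coordinate at a time, by passing either to the graph of a $C^m$ function or to the band between two such graphs. Their main theorem \cite[Theorem 3.3]{KP} gives approximation rates for finite unions of traceable sets whose boundary functions have bounded $C^m$ extensions. From it they deduce a learning rate \cite[Theorem 3.5]{KP}.

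The proof in \cite{KP} describes the closure and the frontier of a traceable set by semi-continuous envelopes and then combines networks for horizon functions by minima and maxima. The rate itself is imported from Petersen and Voigtlaender \cite[Lemma 3.4]{PV}. Behind that lemma is a chain of constructions in \cite[Appendix A]{PV}, each with its own error and size estimates: a fixed-depth approximate multiplication, networks for monomials and for families of polynomials, cutoffs to the cubes of a grid, and their assembly.

In this paper, we replace both parts of the argument by one direct construction.

\subsection{Our contribution}

Theorem \ref{thm:approx} is the approximation theorem of \cite{KP}, with the same hypotheses and a smaller depth. Its proof has one building block: a hidden layer with $2W$ neurons can look up a value in a table of length $W$. Put $d=n-1$, write numbers in base $b$, and take $W=b^{md}$. Then \emph{any function of $md$ digits costs one lookup}. We use this in three ways.
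\begin{enumerate}[label=(\roman*)]
\item The digits of an input coordinate can be read in blocks of $md$.
\item A cube of side $b^{-m}$ in $\R^d$ is specified by $md$ digits, so each digit of each Taylor coefficient of a boundary function on that cube is one lookup.
\item A product of at most $m$ digits is one lookup.
\end{enumerate}
On such a cube, Taylor's formula is accurate to order $b^{-m^2}=W^{-m/d}$. It is therefore enough to keep $m^2$ digits of every number, \emph{however large $b$ is}. By the distributive law, the Taylor polynomial becomes an affine combination of boundedly many products as in (iii). Outside a small set of inputs all lookups are exact, so there are no errors to follow through the layers.

The geometric part reduces to the observation that, away from the graphs of the boundary functions, membership in $\Omega$ depends only on finitely many signs. We do not optimize the constant in the size bound. It is left unspecified in \cite{KP}, and ours grows quickly with the smoothness, the dimension and the number of pieces.

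Theorem \ref{thm:learn} is the learning theorem of \cite{KP}. We prove it by standard arguments, so that both main results of that paper are obtained here without outside lemmas.

\subsection{Related work}

Local Taylor expansion, combined with products computed from a sawtooth approximation of the square function, is the method of Yarotsky \cite{Yar}. Its fixed-depth version is due to \cite{PV}. Lu, Shen, Yang and Zhang \cite{LSYZ} locate the grid cube of the input by step functions, retrieve Taylor coefficients from its index, and set aside a thin region around the jumps. We use all three ideas. Nagler \cite{Nag} gives a recent streamlined account of this architecture, with sharp uniform bounds in terms of width and depth. These constructions all evaluate the Taylor polynomial by approximate multiplication networks.

Computing with digits is also well established. Bit extraction by networks goes back to Bartlett, Maiorov and Meir \cite{BMM}, and a version in base $b$ appears in \cite{Sie}. Liang and Srikant \cite{LS} and Safran and Shamir \cite{SS} multiply through binary expansions, at a depth that grows with the accuracy. Constant-depth arithmetic is classical for threshold circuits \cite{SB,RT}, and multiplication tables are used in quantized networks \cite{CMBJ}. The work closest to our method is that of Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS}. They use bit encodings to evaluate Taylor polynomials in augmented Heaviside networks and obtain rates that are sharp up to logarithmic factors. What we add is the choice of the base $b=W^{1/(md)}$. It keeps the number of digits bounded and lets one kind of table perform every step, without a logarithmic loss.

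On the statistical side, \cite{KP} applies a general theorem on hinge loss minimization from \cite{PV21}; see also \cite{KOK}. Since the labels are noiseless, the usual exponential moment bound over a finite net is enough. The net is constructed as in \cite{SH,GV}.

\section{Notation and conventions...}\label{sec:notation}

\emph{We fix integers $m\geq1$, $n\geq2$, $\ell\geq0$ and real numbers $B>0$, $1\leq p<\infty$, and we put $d:=n-1$.} The notation $X\lesssim Y$ means $X\leq CY$ for a constant $C$ that depends only on $m,n,\ell,B,p$. ``Boundedly many'' refers to a number that is $\lesssim1$. We write $[k]:=\{1,\ldots,k\}$.

\subsection{... concerning sets and smoothness}

Let $Q_k:=[-1/2,1/2]^k$, where $Q_0$ is a single point, and let $\lambda^n$ be Lebesgue measure. For $x\in\R^n$, set $x^{\leq i}:=(x_1,\ldots,x_i)$ and $x^{<i}:=x^{\leq i-1}$. The class $\mathcal{F}_{m,k}^B$ consists of the functions on $Q_k$ that extend to a $C^m$ function on a neighbourhood and satisfy $\abs{\partial^\alpha F}\leq B$ on $Q_k$ for all $\abs{\alpha}\leq m$. For $k=0$, these are the constants in $[-B,B]$. A function of the first $k$ coordinates is also regarded as a function of any larger number of coordinates.

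\subsection{... concerning digits}

The fractional part of $t\in\R$ is $\fracp(t):=t-\lfloor t\rfloor$. Given an integer base $b\geq2$, the digits $D_j(t)\in\{0,\ldots,b-1\}$ and the truncations of $t\in[0,1)$ are defined by
$$\lfloor t\rfloor_k:=b^{-k}\lfloor b^kt\rfloor=\sum_{j=1}^kD_j(t)\,b^{-j},\qquad k\geq0.$$
Thus $0\leq t-\lfloor t\rfloor_k<b^{-k}$. For a coordinate $x_i\in[-1/2,1/2)$, we always write $y_i:=x_i+1/2\in[0,1)$.

\subsection{... concerning neural networks}

Our conventions agree with those of \cite{KP}. Let $\rho(t):=\max\{0,t\}$, acting on vectors entry by entry. A \emph{ReLU neural network} of depth $L$ is a composition $\Phi=\mathsf{A}_L\circ\rho\circ\mathsf{A}_{L-1}\circ\cdots\circ\rho\circ\mathsf{A}_0$ with affine maps $\mathsf{A}_k$. Its \emph{weights} are the entries of the matrices and bias vectors of these maps. We write $\size(\Phi)$ for the number of non-zero weights and $\norm{\Phi}_{\max}$ for the largest absolute value of a weight. The class $\mathcal{NN}(n,L,V,M)$ consists of the functions $\R^n\to[0,1]$ realized by networks with $\depth(\Phi)\leq L$, $\size(\Phi)\leq V$ and $\norm{\Phi}_{\max}\leq M$.

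\section{Main results}\label{sec:main}

We begin with the decision regions of \cite{KP}, described directly through the extensions of their boundary functions.

\begin{definition}\label{def:traceable}
A set $A\subseteq Q_n$ is \emph{$m$-traceable with the $(m,B)$-extension property}, written $A\in\mathcal{K}_{m,n}^B$, if there are non-empty sets $A_i\subseteq Q_i$ with $A_0=Q_0$ and $A_n=A$, and functions $F_i,G_i\in\mathcal{F}_{m,i-1}^B$, such that for every $i\in[n]$ one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $F_i<G_i$ on $A_{i-1}$, and $A_i=\{(v,t)\in A_{i-1}\times\R:F_i(v)<t<G_i(v)\}$;
\item $F_i=G_i$ on $A_{i-1}$, and $A_i=\{(v,t)\in A_{i-1}\times\R:t=F_i(v)\}$.
\end{enumerate}
The class $\mathcal{K}_{m,n}^{B,\ell}$ consists of the unions of at most $\ell$ pairwise disjoint members of $\mathcal{K}_{m,n}^B$.
\end{definition}

The approximation theorem reads as follows.

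\begin{theorem}\label{thm:approx}
There are constants $c,s\geq1$, depending only on $m,n,B,\ell,p$, with the following property. For all $\Omega\in\mathcal{K}_{m,n}^{B,\ell}$ and $0<\eps<1/2$, some ReLU neural network $\Phi:\R^n\to[0,1]$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Phi}_{\max}\leq\eps^{-s}$,
\item $\depth(\Phi)\leq2\lceil m/(n-1)\rceil+8$,
\item $\size(\Phi)\leq c\,\eps^{-p(n-1)/m}$,
\end{enumerate}
and
$$\norm{\Phi-\chi_\Omega}_{L^p(Q_n)}<\eps.$$
\end{theorem}

In \cite[Theorem 3.3]{KP}, the depth bound is
$$L_0:=\lceil\log_2((\ell+1)n)\rceil+(3+\lceil\log_2m\rceil)(14+2m/n),$$
and the other assertions are the same. Since $n-1\geq n/2$, we have
$$2\lceil m/(n-1)\rceil+8\leq4m/n+10<3(14+2m/n)\leq L_0.$$
So Theorem \ref{thm:approx} contains the original statement. The learning theorem follows from it.

\begin{theorem}\label{thm:learn}
Let $c,s$ be as in Theorem \ref{thm:approx}, let $L\geq2\lceil m/(n-1)\rceil+8$, and for $N\geq1$ put
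$$\mu:=\frac{m}{m+pn-p},\qquad\mathcal{H}_N:=\mathcal{NN}(n,L,cN^{1-\mu},N^{s\mu}).$$
Let $\Omega\in\mathcal{K}_{m,n}^{B,\ell}$ and $S:=(X_i,\chi_\Omega(X_i))_{i=1}^N$, where the $X_i$ are independent and uniform on $Q_n$. If $\Phi_S$ minimizes the empirical hinge risk $\frac1N\sum_{i=1}^N\bigl(1-(2\chi_\Omega(X_i)-1)(2\Phi(X_i)-1)\bigr)$ over $\Phi\in\mathcal{H}_N$, then
$$\E_S\norm{\chi_\Omega-\chi_{[1/2,\infty)}\circ\Phi_S}_{L^2(Q_n)}^2\lesssim N^{-\mu}\log(2N),$$
where the implied constant may also depend on $L$.
\end{theorem}

Taking $L=L_0$ gives \cite[Theorem 3.5]{KP}, which asserts the rate $N^{\kappa-\mu}$ for every small $\kappa>0$.

\begin{remark}
As noted in \cite{KP}, fixing the first $k$ variables in Definition \ref{def:traceable} shows that every fibre in $\R^n$ of a set in $\mathcal{K}_{m,k+n}^{B,\ell}$ belongs to $\mathcal{K}_{m,n}^{B,\ell}$. Hence the statements on fibres and on definable collections in o-minimal structures \cite[Corollaries 3.4 and 3.7]{KP} are special cases of Theorem \ref{thm:approx}.
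\end{remark}

Section \ref{sec:prelim} treats lookup tables and the digit form of Taylor's formula. Section \ref{sec:traceable} describes traceable sets by signs. Theorem \ref{thm:approx} is proved in Section \ref{sec:approx}, and Theorem \ref{thm:learn} in Section \ref{sec:learn}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Lookup tables}

\emph{Let $W\geq2$ be an integer and $0<\delta\leq1/2$.} A \emph{table} is a map $T$ from $\{0,\ldots,W-1\}$ to itself. We associate with it the function
\begin{equation}\label{eq:tau}
\tau_T(u):=T(0)+\sum_{k=1}^{W-1}\bigl(T(k)-T(k-1)\bigr)\left[\rho\Bigl(\frac{u-k}{\delta}+1\Bigr)-\rho\Bigl(\frac{u-k}{\delta}\Bigr)\right].
\end{equation}
The square bracket is $0$ for $u\leq k-\delta$, is $1$ for $u\geq k$, and is affine in between. Hence $\tau_T(\R)\subseteq[\min T,\max T]$, and
\begin{equation}\label{eq:exact}
\tau_T(u)=T(\lfloor u\rfloor)\qquad\text{if }0\leq u<W\text{ and }\fracp(u)\leq1-\delta.
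\end{equation}

\begin{definition}
A \emph{lookup scheme} is a finite list of functions $\R^n\to\R$, called \emph{entries}, that is built in rounds. At the start, the entries are the coordinates $x_1,\ldots,x_n$. Each round appends functions $\tau_T\circ u$. Every new entry has its own table $T$ and its own \emph{address} $u$, which is an affine combination of the entries present before that round.
\end{definition}

\begin{lemma}\label{lem:scheme}
Consider a lookup scheme with $R\geq1$ rounds and $K$ entries. Suppose that all coefficients of its addresses, including constant terms, have absolute value at most $M\geq1$. Then each entry is realized by a ReLU neural network $\Phi$ with
$$\depth(\Phi)=2R,\qquad\size(\Phi)\leq6(2R+1)K^2W,\qquad\norm{\Phi}_{\max}\leq(K+1)MW/\delta.$$
\end{lemma}

\begin{proof}
We spend a narrow and then a wide hidden layer on each round, and use $v=\rho(v)-\rho(-v)$. The narrow layer holds $\rho(\pm z)$ for each old entry $z$ and $\rho(\pm u)$ for each address $u$ of the round. The wide layer repeats the neurons $\rho(\pm z)$ and holds, for each address, the $2(W-1)$ neurons in \eqref{eq:tau}. Every entry, old or new, is then an affine function of the wide layer, with coefficients of absolute value at most $W$. From these we form the next narrow layer or, after the last round, the output.

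Weights leading into a wide layer are bounded by $W/\delta$, and all others by $(K+1)MW$. Wide layers have at most $2KW$ neurons, and all other layers have at most $2K$. No two wide layers are adjacent, so each of the $2R+1$ affine maps has at most $4K^2W+2KW$ weights.
\end{proof}

\subsection{Taylor's formula in digits}

\emph{Let $b\geq2$ be an integer.} We consider functions of $x\in[-1/2,1/2)^d$. The \emph{input digits} are the functions $D_k(y_i)$ with $i\in[d]$ and $k\in[m^2]$. The $md$ input digits with $k\leq m$ are the \emph{leading digits}. A \emph{stored digit} is any function of the leading digits with values in $\{0,\ldots,b-1\}$.

\begin{lemma}\label{lem:taylor}
For every $F\in\mathcal{F}_{m,d}^B$ there is a function $P$ with $\abs{F-P}\lesssim b^{-m^2}$ on $[-1/2,1/2)^d$ that has the following form. It is an affine combination of boundedly many products, with coefficients of absolute value $\lesssim1$, and each product consists of at most $m$ input or stored digits.
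\end{lemma}

\begin{proof}
Put $a_i:=\lfloor y_i\rfloor_m-1/2$ and $h:=x-a\in[0,b^{-m})^d$. For each multi-index $\alpha$ with $\abs{\alpha}<m$, put $\gamma_\alpha:=(\partial^\alpha F(a)+B)/(3B)\in[0,1)$. The Taylor polynomial of $F$ at $a$, evaluated at $x$, equals
$$\Pi(\gamma,h):=\sum_{\abs{\alpha}<m}(3B\gamma_\alpha-B)\frac{h^\alpha}{\alpha!},$$
and Taylor's theorem gives $\abs{F(x)-\Pi(\gamma,h)}\leq Bd^mb^{-m^2}/m!$.

As a polynomial in $(\gamma,h)$, $\Pi$ has total degree at most $m$ and depends only on $m,d,B$. In particular, its Lipschitz constant on the unit cube is $\lesssim1$. Let $P(x)$ be the value of $\Pi$ after each scalar argument $t$ has been replaced by $\lfloor t\rfloor_{m^2}=\sum_{k=1}^{m^2}D_k(t)b^{-k}$. Then $\abs{F-P}\lesssim b^{-m^2}$.

Now multiply out. Each non-constant monomial of $\Pi$ produces at most $(m^2)^m$ products of at most $m$ digits, and their coefficients are no larger in absolute value than that of the monomial. The digit $D_k(\gamma_\alpha)$ is a stored digit, because the leading digits determine $a$. The digit $D_k(h_i)$ is zero for $k\leq m$ and equals the input digit $D_k(y_i)$ for $m<k\leq m^2$.
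\end{proof}

\section{Traceable sets}\label{sec:traceable}

We need one geometric fact, which follows directly from the definition.

\begin{lemma}\label{lem:signs}
Let $\Omega\in\mathcal{K}_{m,n}^{B,\ell}$. There are $J\leq2n\ell$ functions
$$\Delta_j(x)=x_{i_j}-H_j(x^{<i_j}),\qquad i_j\in[n],\quad H_j\in\mathcal{F}_{m,i_j-1}^B,$$
and a map $\beta:\{0,1\}^J\to\{0,1\}$ such that, with $\sigma_j:=\chi_{\{\Delta_j>0\}}$,
$$\chi_\Omega(x)=\beta(\sigma_1(x),\ldots,\sigma_J(x))$$
at every $x\in Q_n$ where no $\Delta_j$ vanishes.
\end{lemma}

\begin{proof}
For each of the at most $\ell$ pieces $A$ of $\Omega$, take the $2n$ functions $x_i-F_i(x^{<i})$ and $x_i-G_i(x^{<i})$. If none of them vanishes at $x$, then for each $i\in[n]$
$$x^{\leq i}\in A_i\quad\iff\quad x^{<i}\in A_{i-1}\ \text{ and }\ F_i(x^{<i})<x_i<G_i(x^{<i}).$$
In case (i) of Definition \ref{def:traceable} this is the definition of $A_i$, and in case (ii) both sides are false. By induction, $x\in A$ if and only if all $2n$ inequalities hold. Thus the signs decide membership in each piece, and hence in $\Omega$.
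\end{proof}

\section{ReLU neural network approximation of traceable sets}\label{sec:approx}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
For $\Omega=\emptyset$, take the zero network. Otherwise $\ell\geq1$. Let $b\geq4^{n\ell}$ be an integer, to be fixed at the end, and put
$$q:=md,\qquad W:=b^q,\qquad\delta:=b^{-m^2},\qquad r:=\lceil m/d\rceil.$$
Take $\Delta_j,H_j,\sigma_j$ and $\beta$ from Lemma \ref{lem:signs}. Applying Lemma \ref{lem:taylor} to $H_j$, regarded as a member of $\mathcal{F}_{m,d}^B$, gives $P_j$ with $\abs{H_j-P_j}\leq C\delta$. Here $C$ does not depend on $b$ or $\Omega$, and we may assume $C\geq B+1$.

Let $E$ be the set of all $x\in[-1/2,1/2)^n$ such that
\begin{align}
\fracp(W^ty_i)&\leq1-\delta&&\text{for all }t\in[r],\ i\in[d],\label{eq:grid}\\
\abs{\Delta_j(x)}&>5C\delta&&\text{for all }j\in[J].\label{eq:margin}
\end{align}
Each condition in \eqref{eq:grid} fails on a set of measure $\delta$. Each condition in \eqref{eq:margin} fails on a set of measure at most $10C\delta$, as we see by integrating first over $x_{i_j}$. Therefore
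\begin{equation}\label{eq:bad}
\lambda^n(Q_n\setminus E)\leq C'\delta,\qquad C':=rd+20n\ell C.
\end{equation}

We build a lookup scheme that computes $\chi_\Omega$ exactly on $E$. Call a function \emph{available} if it agrees on $E$ with an entry. In an address, an available function stands for that entry. All statements about values of addresses refer to points of $E$.

\medskip\noindent
\emph{Rounds $1,\ldots,r$: input digits.} Let $i\in[d]$, and suppose that the first $(t-1)q$ digits of $y_i$ are available before round $t$. Then
$$u:=W^t\bigl(y_i-\lfloor y_i\rfloor_{(t-1)q}\bigr)\in[0,W)$$
is an affine combination of $x_i$ and these digits, and $\fracp(u)=\fracp(W^ty_i)\leq1-\delta$. The next $q$ digits of $y_i$ are the base-$b$ digits of the integer $\lfloor u\rfloor$. By \eqref{eq:exact}, each of them is one lookup at the address $u$. Since $rq\geq m^2$, all input digits are available after round $r$.

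\medskip\noindent
\emph{Round $r+1$: stored digits.} Let $z_1,\ldots,z_q$ be the leading digits. The address $\sum_kz_kb^{k-1}$ is an integer in $[0,W)$ that determines all of them. So each stored digit occurring in $P_1,\ldots,P_J$ is one lookup.

\medskip\noindent
\emph{Round $r+2$: products.} Consider a product $\prod_kz_k$ occurring in some $P_j$. It has at most $m\leq q$ factors, and these are available digits. Again $\sum_kz_kb^{k-1}$ is an integer in $[0,W)$ that determines the factors. Their product is less than $W$, so it is one lookup. Each $P_j$ is now an affine combination of available functions.

\medskip\noindent
\emph{Round $r+3$: signs.} By \eqref{eq:margin}, the number $x_{i_j}-P_j$ has the same sign as $\Delta_j$, and
$$4C\delta<\abs{x_{i_j}-P_j}\leq1/2+B+C\delta\leq2C.$$
So the address $1+(x_{i_j}-P_j)/(4C)$ lies in $[1/2,1-\delta]$ if $\sigma_j=0$, and in $[1,3/2]$ if $\sigma_j=1$. By \eqref{eq:exact}, a lookup in the identity table returns $\sigma_j$.

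\medskip\noindent
\emph{Round $r+4$: the label.} The address $\sum_j\sigma_j2^{j-1}$ is a non-negative integer less than $2^J\leq W$, and it determines all the signs. Look it up in the table of $\beta$, filled up with zeros, and call the resulting entry $\Phi$. Then $\Phi=\chi_\Omega$ on $E$ by Lemma \ref{lem:signs}. As this table has values in $\{0,1\}$, we also have $\Phi(\R^n)\subseteq[0,1]$.

\medskip
The scheme has boundedly many entries, and the coefficients of its addresses have absolute value $\lesssim W^r$. By Lemma \ref{lem:scheme} and \eqref{eq:bad}, $\Phi$ is realized by a network with
$$\depth(\Phi)=2r+8,\qquad\size(\Phi)\lesssim W,\qquad\norm{\Phi}_{\max}\lesssim W^{r+1}/\delta,\qquad\norm{\Phi-\chi_\Omega}_{L^p(Q_n)}^p\leq C'\delta.$$
Finally, let $b$ be the least integer with $b\geq4^{n\ell}$ and $C'b^{-m^2}<\eps^p$. Then the error is less than $\eps$. Moreover $b\lesssim\eps^{-p/m^2}$, so $W=b^{md}\lesssim\eps^{-pd/m}$, which gives (iii). The weights are at most a constant times a fixed power of $1/\eps$. Since $1/\eps>2$, increasing the power absorbs the constant, which gives (i).
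\end{proof}

\section{Convergence rates for statistical learning of traceable sets}\label{sec:learn}

\emph{Let $L$, $\mu$ and $\mathcal{H}_N$ be as in Theorem \ref{thm:learn}. In this section, implied constants may also depend on $L$.} We start with the usual covering estimate.

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal{G}\subseteq\mathcal{H}_N$ with $\log\abs{\mathcal{G}}\lesssim N^{1-\mu}\log(2N)$ such that every member of $\mathcal{H}_N$ is within $1/N$ of a member of $\mathcal{G}$, uniformly on $Q_n$.
\end{lemma}

\begin{proof}
Put $V:=\lfloor cN^{1-\mu}\rfloor$ and $M:=N^{s\mu}$. A hidden neuron whose incoming weights and bias all vanish outputs zero, and a layer contains at most $V$ other neurons. By deleting or adding zero neurons, we may assume that every hidden layer has exactly $V$ neurons. There are then at most $U:=(L+1)(V+n+1)^2$ weights $\theta_j$.

Let $\Lambda:=(V+n+1)M$. By induction on $k$, the values in layer $k$ are bounded by $\Lambda^k$ on $Q_n$. Take two such networks of equal depth whose corresponding weights differ by at most $\eta$. The largest difference $e_k$ between their values in layer $k$ satisfies $e_0=0$ and $e_k\leq\Lambda e_{k-1}+\eta\Lambda^k$, so $e_k\leq k\eta\Lambda^k$. For $\eta:=1/(N(L+1)\Lambda^{L+1})$, their outputs differ by at most $1/N$.

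Sort the networks by their depth and by the integer vector $(\lfloor\theta_j/\eta\rfloor)_j$, and let $\mathcal{G}$ contain one member of each non-empty class. The vector has at most $V$ non-zero coordinates, each of absolute value at most $M/\eta+1$. Hence $\abs{\mathcal{G}}\leq L\,(U(2M/\eta+3))^V$. The claim follows because $U$, $M$ and $1/\eta$ grow at most polynomially in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The error is at most $1$, so we may assume $N^{-\mu}<1/2$. For $g\in\mathcal{H}_N$, put
$$\mathcal{R}(g):=\norm{g-\chi_\Omega}_{L^1(Q_n)},\qquad\widehat{\mathcal{R}}(g):=\frac1N\sum_{i=1}^N\abs{g(X_i)-\chi_\Omega(X_i)}.$$
Since $g$ takes values in $[0,1]$, its empirical hinge risk is $2\widehat{\mathcal{R}}(g)$. Thus $\Phi_S$ minimizes $\widehat{\mathcal{R}}$. As $\mu p(n-1)/m=1-\mu$, Theorem \ref{thm:approx} with $\eps=N^{-\mu}$ provides $\Phi^*\in\mathcal{H}_N$ with $\mathcal{R}(\Phi^*)\leq\norm{\Phi^*-\chi_\Omega}_{L^p(Q_n)}<N^{-\mu}$.

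Take $\mathcal{G}$ from Lemma \ref{lem:net} and set $Z:=\max_{g\in\mathcal{G}}\bigl(\mathcal{R}(g)-2\widehat{\mathcal{R}}(g)\bigr)$. Independence and the inequality $e^{-t}\leq1-t/2$ on $[0,1]$ give
$$\E_S\,e^{-N\widehat{\mathcal{R}}(g)}\leq(1-\mathcal{R}(g)/2)^N\leq e^{-N\mathcal{R}(g)/2}.$$
Summing over $\mathcal{G}$ yields $\E_S\,e^{NZ/2}\leq\abs{\mathcal{G}}$, so $\E_SZ\leq2\log\abs{\mathcal{G}}/N$ by Jensen's inequality. If $g\in\mathcal{G}$ is within $1/N$ of $\Phi_S$, then
$$\mathcal{R}(\Phi_S)\leq2\widehat{\mathcal{R}}(g)+Z+\frac1N\leq2\widehat{\mathcal{R}}(\Phi_S)+Z+\frac3N\leq2\widehat{\mathcal{R}}(\Phi^*)+Z+\frac3N.$$
The right-hand side is measurable and does not depend on the choice of minimizer. At every misclassified point we have $\abs{\Phi_S-\chi_\Omega}\geq1/2$, so these points have measure at most $2\mathcal{R}(\Phi_S)$. Taking expectations,
\[
\E_S\norm{\chi_\Omega-\chi_{[1/2,\infty)}\circ\Phi_S}_{L^2(Q_n)}^2\leq4N^{-\mu}+\frac{4\log\abs{\mathcal{G}}+6}{N}\lesssim N^{-\mu}\log(2N).\qedhere
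\]
\end{proof}

\subsection*{Future work}

Our size constant is large for three reasons: Lemma \ref{lem:taylor} multiplies out every monomial completely, the base is rounded to an integer before it is raised to the power $md$, and the last round tabulates all sign patterns. It would be interesting to know how small this constant can be made while the depth remains $\mathcal{O}(1+m/n)$.

\end{document}
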